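# Minimal Excitation and Measurement Patterns for Almost All Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many excitations and measurements are needed to identify a typical dynamic network whose topology is a Directed Acyclic Graph (DAG). For a fraction tending to one of the labeled DAGs on $n$ nodes, a minimal Excitation and Measurement Pattern (EMP) has cardinality exactly $\Delta^-+\Delta^++\varepsilon$. Here $\Delta^-$ and $\Delta^+$ are the largest in-degree and out-degree, and $\varepsilon$ is $0$ or $1$ according as the two nodes attaining them are adjacent or not. This number is $n+(1+o(1))\sqrt{n\ln n}$. It is attained by exciting the first nodes, measuring the last ones, and interleaving row and column computations. When the edges allowed by a given node order are present independently with a fixed probability $p$, the minimum is, with probability tending to one, $\Delta^-+\Delta^++\varepsilon$ for $1/2\le p<1$ and $n$ for $0<p<1/2$. For $1/2\le p<1$ and a known node order, one more excitation and one more measurement suffice to recover the topology as well.

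## I. Introduction

This work concerns the cost of identifying a dynamic network in the framework of [1], where nodes are signals and edges are transfer functions, called modules. Some nodes are excited, some are measured, and the modules must be recovered from the resulting input-output map. When all nodes are excited, this problem was solved in [2] in terms of vertex-disjoint paths.

Partial excitation combined with partial measurement was first treated in [3], where it was shown that every node must receive an excitation or a measurement. A choice of excited and measured nodes was named an EMP in [4]. Its cardinality is the number of excitations plus the number of measurements. The smallest cardinality that gives identifiability, denoted $\nu^*$ here, is known for special structures such as trees [3] and loops [5].

For general graphs, necessary conditions based on counting equations appear in [6], and a rank test for local identifiability in [7]. Local identifiability does not imply global identifiability, as the cyclic examples of [8] show. A combinatorial characterization is available when the excited and measured parts of the network are separate and their internal modules are known [9].

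DAGs were studied by Mapurunga, Gevers and Bazanella [10]. They proved that certain nodes, called dources, must be excited and that others, called dinks, must be measured (see also [11]). They also proposed a recursive construction of an EMP that sweeps through the matrix $I-G$. On their example, a sweep by columns gives cardinality 8 and a sweep by rows gives 9. Sufficient conditions and an allocation algorithm for DAGs are given in [12]. Neither construction is shown to reach $\nu^*$.

The dependence on the sweep raises a question. *In which order should the rows and columns be treated, and does the best order give a minimal EMP?* We answer this for almost all DAGs. The contributions are as follows; all hold with probability tending to one as $n\to\infty$.

1. For a uniformly random labeled DAG, and for a random triangular pattern of fixed density $p\in[1/2,1)$, we find exactly which numbers of excitations and measurements are feasible. In particular, $\nu^*=\Delta^-+\Delta^++\varepsilon$. A recursion that interleaves rows and columns attains this value.
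2. For a random triangular pattern of fixed density $p\in(0,1/2)$, the same recursion attains $\nu^*=n$.
3. In the models of item 1, if the node order is known, two additional devices remove the need to know which entries of $G$ are zero.

For a uniformly random DAG, the dource and dink conditions give only $\nu^*\ge n$. Full excitation, full measurement and the vertex-wise condition of [12] each cost at least $(3/2-o(1))n$.

Several ideas are borrowed. Using solved nodes to obtain linear equations for further nodes underlies the procedure of [10] and the half-trek criterion [13]. Recovering a row as a sparsest solution was studied for fully measured networks in [14]. The gap between the largest degrees of a random graph is a classical phenomenon [15], and so is the layer decomposition of a random DAG [16].

Section II fixes the notation and Section III collects properties of random DAGs. Section IV gives a necessary condition, and Section V presents the recursion. Section VI shows that the two meet. Section VII treats unknown topologies, and Section VIII concludes.

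## II. Definitions, Notations and Concepts

We consider the network
$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t)$$
on the nodes $\mathcal W=\{1,\dots,n\}$. The matrices $B$ and $C$ select the excited set $\mathcal B$ and the measured set $\mathcal C$. The graph $\mathcal G$ has an edge $j\to l$ when $G_{lj}$ is a module. It is acyclic and topologically ordered, so $G$ is strictly lower triangular. We write
$$S=I-G,\qquad T=S^{-1},\qquad M=T_{\mathcal C,\mathcal B}.$$
The matrix $M$ is known. The sets of in-neighbors and out-neighbors of $j$ are $\mathcal N_j^-$ and $\mathcal N_j^+$.

**Definition II.1** ([2], [4]). The EMP $(\mathcal B,\mathcal C)$ is *valid* if, for every rational parametrization of the modules and almost all parameter values, $G$ is the only network matrix consistent with $\mathcal G$ that produces $M$. Its *cardinality* is $|\mathcal B|+|\mathcal C|$. A valid EMP of smallest cardinality $\nu^*$ is *minimal*.

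As usual, the modules are parametrized independently, each with a free gain. Constant modules are one such parametrization. A nonzero polynomial in the modules is then a nonzero transfer function for almost all parameter values.

**Proposition II.1** ([3]). *If $\mathcal G$ has no isolated node, every valid EMP satisfies $\mathcal B\cup\mathcal C=\mathcal W$.*

Let $\Delta^-$ and $\Delta^+$ be the largest in-degree and out-degree. Put $\varepsilon=0$ if every node of out-degree $\Delta^+$ has an edge to every node of in-degree $\Delta^-$, and $\varepsilon=1$ otherwise.

**Definition II.2.** A pair of integers $(b,c)$ is *admissible* if
$$b\ge\Delta^-,\qquad c\ge\Delta^+,\qquad b+c\ge\Delta^-+\Delta^++\varepsilon .$$
For $b,c\le n$ with $b+c\ge n$, the *split pattern* $\mathrm{EMP}(b,c)$ excites the first $b$ nodes and measures the last $c$ nodes.

Transposing $G$ and reversing the node order exchanges rows with columns, and excitations with measurements. The statement obtained in this way is called the *dual* statement.

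## III. Random Directed Acyclic Graphs and their properties

Fix $p\in(0,1)$ and put $q=1-p$. In the random DAG $\mathbb D(n,p)$, each edge $j\to l$ with $j<l$ is present independently with probability $p$. We write w.h.p. for "with probability tending to one as $n\to\infty$", and we take $n$ large throughout.

**Definition III.1.** A random DAG, topologically ordered by $1,\dots,n$, is a *perturbation of* $\mathbb D(n,p)$ if it can be coupled with $\mathbb D(n,p)$ so that, w.h.p., the two graphs differ in at most $\ln^2n$ edges at each node.

This covers $\mathbb D(n,p)$ itself. It also covers the uniform distribution on labeled DAGs. The first *layer* of a DAG consists of its sources, the second of the sources left when the first is removed, and so on.

**Lemma III.1.** *A uniformly random labeled DAG, with its nodes sorted by layer and then by label, is a perturbation of $\mathbb D(n,1/2)$.*

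**Proof.** Fix the layers. A DAG with these layers is obtained by giving each node outside the first layer a nonempty set of in-neighbors in the preceding layer, and an arbitrary set in the earlier layers. Edges between nonconsecutive layers are therefore independent fair coin tosses. Tossing new coins for the remaining pairs produces $\mathbb D(n,1/2)$. It thus suffices to show that w.h.p. no layer has more than $\ln n$ nodes.

By the same description, the probability of the layer sizes $(n_1,\dots,n_k)$ is proportional to
$$\prod_{i\le k}\frac{2^{-\binom{n_i}2}}{n_i!}\ \prod_{i<k}(1-2^{-n_i})^{n_{i+1}} .$$
Let $s$ be the largest size, and replace its first occurrence by $s$ ones. The factors removed have product at most $2^{-\binom s2}$. The factors inserted have product at least $2^{-1}2^{-(s-1)}2^{-s}=2^{-2s}$. For given $s$, each new sequence arises at most $n$ times.

Hence the largest layer has size $s$ with probability at most $n2^{2s-\binom s2}$. The sum over $s>\ln n$ tends to zero. ∎

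Now let $p\ge1/2$, and set
$$\sigma=\sqrt{pq\,n\ln n},\qquad \rho=\lceil n^{1/2-pq/9}\rceil,\qquad D=\lceil\sqrt n\ln n\rceil,\qquad L=\lceil n^{1/8}\rceil,\qquad h=\lfloor n/2\rfloor .$$
For $1\le s\le h$, the nodes $s$ and $n+1-s$ are said to have *depth* $s$. For $u=n+1-s$ and $0\le t\le h$, put
$$f(u,t)=|\mathcal N_u^-\cup\{1,\dots,t\}| .$$
We call $u$ *late* if $f(u,s)>pn+\sigma/2$. Late nodes in the first half are defined dually.

**Lemma III.2.** *Fix $p\in[1/2,1)$. A perturbation of $\mathbb D(n,p)$ has w.h.p. the following properties and their duals.*

- **(P1)** *$\Delta^-=pn+(1+o(1))\sigma$, and only one node has in-degree larger than $\Delta^--\rho$.*
- **(P2)** *Any $D$ consecutive depths contain at most $\rho$ late nodes of the second half. Moreover, $f(u,t)\le pn+\sigma/2$ whenever $u$ has depth at least $t+D$.*
- **(P3)** *If $X$ and $Y$ have at least $L$ nodes each and all of $Y$ precedes all of $X$, there is an edge from $Y$ to $X$.*
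- **(P4)** *Let $x\ne y$, and let $J$ be an interval of at least $n^{1/4}$ nodes containing neither. Each of the four patterns of adjacency to $x$ and $y$ is realized by at least $q^2|J|/2$ nodes of $J$.*

**Proof.** We work in $\mathbb D(n,p)$, with margins that absorb the perturbation. Hoeffding's inequality states that a binomial variable with $m$ trials deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2x^2/m}$.

*(P1).* The in-degrees are independent, with law $\mathrm{Bin}(u-1,p)$ at node $u$. By Hoeffding's inequality, w.h.p. all nodes $u\le n-D$ have in-degree below $pn$.

For the last $D$ nodes we use the de Moivre–Laplace estimates [15, Ch. 1]. For fixed $x>0$ and $\xi\sim\mathrm{Bin}(m,p)$, uniformly in $n-D\le m\le n$,
$$\Pr(\xi\ge pm+x\sigma)=n^{-x^2/2+o(1)},\qquad \max_{j\ge pm+x\sigma}\Pr(\xi=j)=n^{-1/2-x^2/2+o(1)} .$$
Fix $0<\eta<pq/36$. The expected number of these nodes with in-degree at least $pn+(1+\eta)\sigma$ is at most $Dn^{-(1+\eta)^2/2+o(1)}\to0$. Each of the last $\lceil\sqrt n\rceil$ nodes has in-degree at least $pn+(1-\eta)\sigma$ with probability at least $n^{-(1-\eta/2)^2/2+o(1)}$. By independence, w.h.p. one of them does. Since $\eta$ can be arbitrarily small, this gives the estimate of $\Delta^-$.

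Next, count the pairs among the last $D$ nodes whose in-degrees are both at least $pn+(1-2\eta)\sigma$ and differ by at most $2\rho$. Their expected number is at most
$$D^2(4\rho+1)\,n^{-1/2-(1-2\eta)^2+o(1)}\le n^{4\eta-pq/9+o(1)}\to0 .$$
As $\rho=o(\sigma)$, the two largest in-degrees differ w.h.p. by more than $2\rho$. After the perturbation they differ by more than $\rho$.

*(P2).* If $u$ has depth $s$, then $f(u,t)-t\sim\mathrm{Bin}(n-s-t,p)$. Since $p\ge q$,
$$\mathbb E f(u,t)=pn-ps+qt\le pn-q(s-t).$$
For $s\ge t+D$ this gives $\Pr(f(u,t)>pn)\le e^{-2q^2\ln^2n}$, and a union bound applies.

The events $f(u,s)>pn+\sigma/3$ are independent for different $u$, and each has probability at most $n^{-2pq/9}$. The probability that at least $\rho$ out of $D$ given ones occur is at most $(eDn^{-2pq/9}/\rho)^\rho\le2^{-\rho}$. A union bound applies again. The perturbation changes $f$ by at most $\ln^2n<\sigma/6$.

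*(P3).* Two such sets of size $L$ are joined by fewer than $pL^2/2$ edges with probability at most $e^{-p^2L^2/2}$. There are at most $n^{2L}$ choices. The perturbation removes at most $L\ln^2n<pL^2/2$ of these edges.

*(P4).* Each pattern has probability at least $q^2$. It occurs fewer than $3q^2|J|/4$ times with probability at most $e^{-q^4|J|/8}$, and there are at most $4n^4$ choices. The perturbation changes each count by at most $2\ln^2n$.

The duals follow by symmetry. ∎

## IV. Necessary conditions on the size of a valid EMP

The next result holds for every DAG. The bounds $|\mathcal B|\ge\Delta^-$ and $|\mathcal C|\ge\Delta^+$ and the count (1) are known [2], [6], and the Jacobian argument is that of [7]. The term $\varepsilon$ appears because a row and a column of $G$ compete for one equation.

**Theorem IV.1.** *Let $\mathcal G$ have edge set $\mathcal E\neq\emptyset$, and let $(\mathcal B,\mathcal C)$ be valid. Then $(|\mathcal B|,|\mathcal C|)$ is admissible, and*
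$$|\mathcal E|\le|\{(j,l)\in\mathcal B\times\mathcal C:\ j<l\}| .\tag{1}$$

**Proof.** Take constant modules. Then
$$\partial M/\partial G_{lj}=T_{\mathcal C,l}\,T_{j,\mathcal B}.\tag{2}$$
Suppose these $|\mathcal E|$ matrices were linearly dependent for every $G$. On the nonempty open set where their rank is maximal, the constant rank theorem would give a curve of networks with the same $M$ through each point. This contradicts validity. So fix a real $G$ at which they are independent. They are supported on the positions counted in (1), which proves (1).

Let $v$ have out-degree $\Delta^+$ and let $u$ have in-degree $\Delta^-$. By independence, $T_{v,\mathcal B}\ne0$ and $T_{\mathcal C,u}\neq0$. The matrices (2) of the edges leaving $v$ lie in the space $\{xT_{v,\mathcal B}:x\in\mathbb R^{\mathcal C}\}$, of dimension $|\mathcal C|$. Those of the edges entering $u$ lie in $\{T_{\mathcal C,u}y^\top:y\in\mathbb R^{\mathcal B}\}$, of dimension $|\mathcal B|$. Thus $|\mathcal C|\ge\Delta^+$ and $|\mathcal B|\ge\Delta^-$.

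Both spaces contain the nonzero matrix $T_{\mathcal C,u}T_{v,\mathcal B}$, so their sum has dimension at most $|\mathcal B|+|\mathcal C|-1$. If $\varepsilon=1$, choose $v$ and $u$ with no edge $v\to u$. The two sets of edges are then disjoint, and $\Delta^++\Delta^-\le|\mathcal B|+|\mathcal C|-1$. ∎

For example, the diamond $1\to2\to4$, $1\to3\to4$ has no internal dource or dink, yet the theorem gives $\nu^*\ge5$.

## V. Constructing a valid EMP by a two-sided recursion

The pattern $\mathrm{EMP}(b,c)$ divides the nodes into three consecutive intervals:
$$V=\{1,\dots,n-c\},\qquad K=\{n-c+1,\dots,b\},\qquad U=\{b+1,\dots,n\}.$$
Thus $\mathcal B=V\cup K$ and $\mathcal C=K\cup U$. The interval $K$ may be empty.

Once the edges from a node $v\in V$ to the other excited nodes are known, their effect can be cancelled through the excitations at those nodes. To express this, let $G^\circ$ be $G$ with its block $G_{\mathcal B,V}$ set to zero, and let $H=(I-G^\circ)^{-1}$.

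**Lemma V.1.** *The following relations hold, with $e_v$ the unit vector at $v$:*
$$G_{K,K}=I-(M_{K,K})^{-1},\tag{3}$$
$$H_{V,j}=0,\qquad H_{\mathcal C,j}=M_{\mathcal C,j}\qquad(j\in K),\tag{4}$$
$$H_{V,v}=e_v,\qquad H_{\mathcal C,v}=MS_{\mathcal B,v}\qquad(v\in V),\tag{5}$$
$$H_{uj}=\sum_{i<u}G_{ui}H_{ij}\qquad(u\in U,\ j\in\mathcal B).\tag{6}$$

**Proof.** Block triangularity gives (3). A path starting in $K$ uses no deleted edge, which gives (4).

In $G^\circ$, every nontrivial path from $v\in V$ enters $U$ at its first step. Hence $H_{V,v}=e_v$ and $H_{\mathcal C,v}=T_{\mathcal C,U}G_{U,v}$. Since $v\notin\mathcal C$, the identity $TS=I$ gives $MS_{\mathcal B,v}-T_{\mathcal C,U}G_{U,v}=0$. This proves (5).

Finally, (6) is the $(u,j)$ entry of $(I-G^\circ)H=I$. ∎

**Two-sided recursive procedure.** Keep sets $V_0\subseteq V$ and $U_0\subseteq U$ of *pending* nodes, with the following invariant: *every entry of $G$ that lies neither in a column of $V_0$ nor in a row of $U_0$ is known.* By (3), one can start from $V_0=V$ and $U_0=U$.

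1) *Row step at $u\in U_0$.* Put $\mathcal B'=\mathcal B\setminus V_0$. By (4) and (5), the columns of $H$ indexed by $\mathcal B'$ are known, and they vanish on $V_0$. So (6) becomes a linear system with known coefficients:
$$H_{u,\mathcal B'}=\sum_{i<u,\ i\notin V_0}G_{ui}\,H_{i,\mathcal B'} .\tag{7}$$
Call a set $Q\subseteq\mathcal W\setminus V_0$ *matched* if the nodes of $Q\cap U$ can be assigned distinct in-neighbors in $\mathcal B'\setminus Q$. The step is *allowed* if $\mathcal N_u^-\setminus V_0$ is matched. In that case, solve (7) using the known zeros of $G$, and remove $u$ from $U_0$.

2) *Column step at $v\in V_0$.* This is the dual operation.

3) Perform allowed steps, in any order, for as long as there are any.

**Lemma V.2.** *If $Q$ is matched, the rows $H_{i,\mathcal B'}$, $i\in Q$, are generically independent.*

**Proof.** Give the edges of the assignment the value 1 and all other edges the value 0. The chosen edges go from $\mathcal B'$ to $U$, so $H=I+G$. Take the rows $Q$, and the columns indexed by $Q\cap\mathcal B'$ and by the assigned in-neighbors. This submatrix is a permutation matrix. The corresponding minor is therefore a nonzero polynomial in the modules. ∎

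**Theorem V.1.** *If a sequence of allowed steps empties $V_0$ and $U_0$, then $\mathrm{EMP}(b,c)$ is valid.*

**Proof.** For almost all parameters, the finitely many minors supplied by Lemma V.2 and its dual are nonzero. Let $\tilde G$ be any network matrix consistent with the graph that produces the same $M$. We show that $\tilde G$ agrees with $G$ outside the pending rows and columns.

Initially this follows from (3). If it holds before a row step, then (4) and (5) give the same columns $\mathcal B'$ of $H$ for both networks. Their rows $u$ thus solve the same system (7), which has only one solution supported on $\mathcal N_u^-\setminus V_0$. Column steps are dual. At the end, $\tilde G=G$. ∎

**The procedure applied to an example.** Let $n=2m$. Take full DAGs on $\{1,\dots,m\}$ and on $\{m+1,\dots,n\}$, and join them by the edges $i\to n+1-i$ for $i\le m$. With $\mathrm{EMP}(m,m)$, treat row $m+1$, column $m$, row $m+2$, column $m-1$, and so on. The joining edges supply every assignment. All $m^2$ modules are thus obtained from the $m^2$ entries of $M$, and $\nu^*=n$. Here the recursion is Gaussian elimination on $M=T_{U,U}G_{U,V}T_{V,V}$, started from the middle of the network.

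## VI. Minimal EMPs for almost all DAGs

Our main result shows that the recursion attains the bound of Theorem IV.1.

**Theorem VI.1.** *Fix $p\in[1/2,1)$ and let $\mathcal G$ be a perturbation of $\mathbb D(n,p)$. Then w.h.p. the following are equivalent for all $b,c\le n$:*

1. *some valid EMP has $b$ excited and $c$ measured nodes;*
2. *$(b,c)$ is admissible;*
3. *$b+c\ge n$ and the two-sided recursion for $\mathrm{EMP}(b,c)$ ends with no pending node.*

*Consequently, w.h.p.,*
$$\nu^*=\Delta^-+\Delta^++\varepsilon=2pn+(2+o(1))\sqrt{pq\,n\ln n}.$$
*In particular, this holds with $p=1/2$ for a uniformly random labeled DAG.*

The proof uses two deterministic lemmas, in which (P1)–(P4) and their duals are assumed. System (7) has $|\mathcal N_u^-\setminus V_0|$ unknowns and $b-|V_0|$ equations. It therefore has enough equations exactly when $|\mathcal N_u^-\cup V_0|\le b$. The first lemma shows that some pending node always has enough equations.

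**Lemma VI.1.** *Let $(b,c)$ be admissible. Let $V_0\subseteq\{1,\dots,h\}$ and $U_0\subseteq\{n-h+1,\dots,n\}$ be not both empty. Then some $u\in U_0$ satisfies $|\mathcal N_u^-\cup V_0|\le b$, or some $v\in V_0$ satisfies $|\mathcal N_v^+\cup U_0|\le c$.*

**Proof.** Suppose not. We prove the following by downward induction on $t$.

$A(t)$: *every node of $V_0\cup U_0$ of depth greater than $t$ is late and has depth at most $t+D$.*

The statement $A(h)$ is vacuous. Assume $A(t)$ with $t\ge1$. By the dual of (P2), at most $\rho$ nodes of $V_0$ lie outside $\{1,\dots,t\}$. By (P1), every $u\in U_0$ then satisfies
$$f(u,t)\ge|\mathcal N_u^-\cup V_0|-\rho>\Delta^--\rho>pn+\sigma/2 .$$
By (P2), $u$ has depth less than $t+D$. If its depth is $t$, it is late by definition. The dual argument applies to $V_0$, and $A(t-1)$ follows.

Now $A(0)$ and (P2) give $|V_0|,|U_0|\le\rho$. Hence every $u\in U_0$ has in-degree larger than $\Delta^--\rho$. By (P1), $U_0\subseteq\{u^*\}$, where $u^*$ is the unique node of largest in-degree. Dually, $V_0\subseteq\{v^*\}$, where $v^*$ is the unique node of largest out-degree.

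By symmetry we may assume $u^*\in U_0$. The inequalities $|\mathcal N_{u^*}^-\cup V_0|>b\ge\Delta^-$ force
$$V_0=\{v^*\},\qquad v^*\notin\mathcal N^-_{u^*},\qquad b=\Delta^- .$$
The dual inequalities at $v^*$ then force $c=\Delta^+$. So $\varepsilon=1$ and $b+c=\Delta^-+\Delta^+$, contrary to admissibility. ∎

The second lemma shows that a step with enough equations is allowed. Its items (2) and (3) are needed only in Section VII.

**Lemma VI.2.** *Consider $\mathrm{EMP}(b,c)$ with $b\ge\Delta^-$ and $c\ge\Delta^+$. Let $V_0\subseteq V$, $u\in U$, $\mathcal B'=\mathcal B\setminus V_0$ and $P=\mathcal N_u^-\setminus V_0$.*

1. *If $|P|\le|\mathcal B'|$, then $P$ is matched.*
2. *If $|P|<|\mathcal B'|$, then $P\cup\{i\}$ is matched for every $i<u$ outside $V_0$.*
3. *If $|P|\ge|\mathcal B'|$, then the $|\mathcal B'|$ smallest nodes of $P$ form a matched set.*

**Proof.** Let $Q$ be the set in question, and put $X=Q\cap U$ and $Y=\mathcal B'\setminus Q$. In all three cases:

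- $|X|\le|Y|$, because $|Q|\le|\mathcal B'|$;
- $Y$ contains all of $K\setminus\mathcal N_u^-$ except possibly one node;
- $X$ consists of $\mathcal N_u^-\cap J$, for some interval $J\subseteq\{b+1,\dots,u-1\}$, and at most one other node preceding $u$.

By (P1) and its dual, $|K|=b+c-n\ge\sqrt n$.

Suppose that $Q$ is not matched. By Hall's theorem, some nonempty $X_1\subseteq X$ has fewer than $|X_1|$ in-neighbors in $Y$. Let $Y_1$ be the set of nodes of $Y$ with no edge to $X_1$. Then
$$|X_1|>|Y\setminus Y_1|,\qquad |Y_1|>|Y|-|X_1|\ge|X\setminus X_1| .\tag{8}$$

Take $x\in X_1$. By (P4), applied to $x$, $u$ and $K$, the node $x$ has at least $q^2\sqrt n/2-1$ in-neighbors in $Y$. None of them is in $Y_1$. So (8) gives $|X_1|>q^2\sqrt n/2-1$. In particular, $|X_1|\ge L$ and $|J|\ge|X|-1\ge n^{1/4}$.

By (8), there is some $y\in Y_1$. By (P4), applied to $y$, $u$ and $J$, the node $y$ has at least $q^2n^{1/4}/2\ge L$ out-neighbors in $X$. None of them is in $X_1$. So (8) gives $|Y_1|\ge L$.

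There is no edge from $Y_1$ to $X_1$, which contradicts (P3). ∎

**Proof of Theorem VI.1.** Item 1 implies item 2 by Theorem IV.1, and item 3 implies item 1 by Theorem V.1.

Let $(b,c)$ be admissible. By (P1) and its dual, $b,c>n/2+1$. Thus $b+c\ge n$, the set $V$ lies within the first $h$ nodes, and $U$ lies within the last $h$. While a node is pending, Lemma VI.1 supplies one with enough equations. By Lemma VI.2(1) or its dual, the step at that node is allowed. This proves item 3.

The pair $(\Delta^-+\varepsilon,\Delta^+)$ is admissible and has the smallest possible sum, which gives $\nu^*$. The asymptotic value follows from (P1), and the last assertion from Lemma III.1. ∎

Trees and loops leave much freedom in the choice of a minimal EMP [3], [5]. For a uniformly random DAG, all minimal EMPs nearly coincide.

**Corollary VI.1.** *Let $\mathcal G$ be a perturbation of $\mathbb D(n,1/2)$. W.h.p., in every minimal EMP, $\mathcal B$ differs from the first half of the nodes, and $\mathcal C$ from the second half, in $O(n^{3/4}\ln^{1/4}n)$ nodes.*

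**Proof.** By Theorems IV.1 and VI.1, both $|\mathcal B|$ and $|\mathcal C|$ lie between $h$ and $h+O(\sigma)$. By Hoeffding's inequality, w.h.p. $|\mathcal E|\ge n^2/4-O(n\ln^2n)$. So (1) leaves only $O(n\sigma)$ pairs $(j,l)\in\mathcal B\times\mathcal C$ with $j\ge l$.

Suppose that $t$ of the first $h$ nodes are unexcited. No node is isolated, by (P4), so these $t$ nodes are measured by Proposition II.1. Since $|\mathcal B|\ge h$, at least $t$ nodes beyond $h$ are excited. Hence $t^2=O(n\sigma)$, and $\mathcal B$ differs from $\{1,\dots,h\}$ in $2t+O(\sigma)$ nodes. The statement for $\mathcal C$ is dual. ∎

Below density $1/2$, no node needs to be both excited and measured.

**Theorem VI.2.** *Fix $p\in(0,1/2)$. W.h.p., $\mathbb D(n,p)$ has a valid split pattern of cardinality $n$, and $\nu^*=n$.*

**Proof.** W.h.p. no node is isolated, so $\nu^*\ge n$. Fix a cut $b$ with $|b-n/2|\le n^{2/3}$ and consider $\mathrm{EMP}(b,n-b)$. In round $m=1,2,\dots$, treat row $b+m$ and column $b+1-m$, whenever they exist.

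For the row step at $u=b+m$, let $Y$ be the last $\min(m-1,b)$ excited nodes. They were treated in earlier rounds, and $|Y|\ge(1-o(1))(m-1)$ uniformly in $m$. The step is allowed if the nodes of $\mathcal N_u^-\cap U$ can be assigned distinct in-neighbors in $Y\setminus\mathcal N_u^-$. Let $F_m$ be the event that this assignment, or its dual at $b+1-m$, does not exist.

Put $\delta=(q-p)/4$. By Hoeffding's inequality, except with probability exponentially small in $m$,
$$|\mathcal N_u^-\cap U|\le(p+\delta)(m-1),\qquad |Y\setminus\mathcal N_u^-|\ge(q-2\delta)(m-1).$$
Condition on the edges into $u$ and assign the in-neighbors greedily. Each node has at least $\delta(m-1)$ unused candidates, whose edges to it have not been examined. The assignment thus fails with probability at most $mq^{\delta(m-1)}$. Hence $\Pr(F_m)\le Ae^{-am}$, with $A,a>0$ depending only on $p$.

Choose a constant $m_0$ such that $\sum_{m>m_0}Ae^{-am}\le1/2$. With probability $q^{m_0(m_0-1)}$, there is no edge inside $\{b+1-m_0,\dots,b\}$ and none inside $\{b+1,\dots,b+m_0\}$. This event excludes $F_1,\dots,F_{m_0}$. It is independent of the family $(F_m)_{m>m_0}$, because $F_m$ involves only edges that cross the cut, enter $b+m$ or leave $b+1-m$. So the probability that no $F_m$ occurs is at least the positive constant $q^{m_0(m_0-1)}/2$.

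Finally, let $\ell=\lceil\ln^2n\rceil$ and take $\lfloor\sqrt n\rfloor$ cuts in the stated range, spaced $2\ell$ apart. The first $\ell$ rounds at different cuts involve disjoint sets of nodes. By independence, w.h.p. there is a cut at which none of $F_1,\dots,F_\ell$ occurs. By a union bound, w.h.p. no $F_m$ with $m>\ell$ occurs at any of the cuts. Theorem V.1 completes the proof. ∎

Theorems IV.1, VI.1 and VI.2 together show that, for every fixed $p\in(0,1)$, the DAG $\mathbb D(n,p)$ satisfies w.h.p.
$$\nu^*=\max\{\,n,\ \Delta^-+\Delta^++\varepsilon\,\}.$$

**Comments** (for $p\ge1/2$)

- A dource is a node $j$ with an out-neighbor $l$ such that $\mathcal N_j^-\subseteq\mathcal N_l^-$, and a dink is its dual [10]. By (P4), all sources and dources lie among the first $n^{1/4}+1$ nodes, and all sinks and dinks among the last $n^{1/4}+1$. The conditions of [10] are therefore met by patterns of cardinality $n$, although none of these is valid.
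- For each unmeasured node $j$, the condition of [12, Theorem 1] requires $T_{\mathcal C,j}$ to lie outside the span of the columns $T_{\mathcal C,l}$ of the other nodes sharing an in-neighbor with $j$. If $j>n^{1/4}+1$, these include all out-neighbors of $j$ by (P4), whereas $T_{\mathcal C,j}=\sum_lT_{\mathcal C,l}G_{lj}$. That condition thus certifies only cardinalities of at least $(1+p-o(1))n$.
- Counting equations does not give the answer. Inequality (1) is satisfied by split patterns with $b=c=(1-\sqrt{q/2}+o(1))n$. For $p>1/2$ this is smaller than $pn$ by a positive fraction of $n$.

## VII. Identifying a DAG whose zeros are unknown

The recursion, like that of [10], saves devices by exploiting known zeros of $G$. We now show that the positions of these zeros can be found from the data.

A *blind row step* at $u\in U_0$ treats all $G_{ui}$ with $i<u$, $i\notin V_0$ as unknown in (7). If (7) has a solution with fewer than $|\mathcal B'|$ nonzero entries, the step accepts a sparsest one and removes $u$ from $U_0$. Otherwise $u$ stays pending. Blind column steps are dual. The resulting *blind recursion* uses only $n$, $b$, $c$ and $M$, with the nodes in their given order.

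**Theorem VII.1.** *Fix $p\in[1/2,1)$ and let $\mathcal G$ be a perturbation of $\mathbb D(n,p)$. W.h.p. the following holds for all $b,c\le n$ such that $(b-1,c-1)$ is admissible: for almost all parameter values, the blind recursion for $\mathrm{EMP}(b,c)$ returns $G$. In particular, $\nu^*+2$ devices suffice.*

**Proof.** For almost all parameters, every module is nonzero and every submatrix of $H$, and of its dual, has its generic rank. Linear dependence among the rows $H_{i,\mathcal B'}$ can therefore be decided with the modules treated as indeterminates.

Assume that all steps so far were correct. Let $u\in U_0$ and $P=\mathcal N_u^-\setminus V_0$, and suppose that (7) has a solution with support $Q$. The rows $H_{i,\mathcal B'}$ with $i<u$ do not involve the modules entering $u$. So the right kernel of $H_{Q,\mathcal B'}$ has a basis that does not involve them either. Each basis vector $x$ satisfies
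$$0=H_{u,\mathcal B'}\,x=\sum_{i\in P}G_{ui}\,(H_{i,\mathcal B'}\,x).$$
Since the $G_{ui}$ are independent indeterminates, $H_{i,\mathcal B'}\,x=0$ for all $i\in P$. Hence the span of the rows indexed by $Q$ contains all rows indexed by $P$.

If $|P|\ge|\mathcal B'|$, Lemmas VI.2(3) and V.2 give $|Q|\ge|\mathcal B'|$. The node $u$ then stays pending.

If $|P|<|\mathcal B'|$, the true row is an acceptable solution. By Lemmas VI.2(1) and V.2, every solution has $|Q|\ge|P|$, and equality makes the two spans equal. By Lemmas VI.2(2) and V.2, no row $H_{i,\mathcal B'}$ with $i<u$, $i\notin P\cup V_0$ lies in that span. So a sparsest solution has support $P$, and by independence it is the true row.

Thus a blind step never errs, and a row step succeeds exactly when $|\mathcal N_u^-\cup V_0|\le b-1$. The dual holds for columns. Lemma VI.1, applied to $(b-1,c-1)$, shows that some step succeeds as long as a node is pending. For the last assertion, take $(b,c)=(\Delta^-+\varepsilon+1,\ \Delta^++1)$. ∎

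Theorem VII.1 says that one procedure, which is not told the graph, is correct for almost all graphs and modules. It does not assert uniqueness among all lower triangular matrices, which requires $2n-2$ devices by Theorem IV.1. No efficient algorithm is claimed for finding the sparsest solutions.

## VIII. Conclusions

The smallest cardinality of a valid EMP has been determined exactly for almost all labeled DAGs, and w.h.p. for random triangular patterns of every fixed density. Below density $1/2$, one device per node is enough. From density $1/2$ on, the minimum depends only on two extreme degrees and on the presence of one edge, and two further devices reveal the topology when the node order is known. In both regimes, recursive linear solving in the spirit of [10] reaches the minimum when rows and columns are interleaved. These results are asymptotic and assume exact knowledge of $M$. They do not cover densities that vary with $n$, or the accuracy of estimates obtained from noisy data.
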